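# Hidden Confounding Strength Sets the Sample Complexity of Back-door and Front-door Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

The back-door and front-door formulas are valid however strong the hidden confounder is. We ask whether its strength matters for estimation, and show that it determines the minimax exponent. We work with the two causal graphs of Xu and Gretton (2022), a Lipschitz outcome regression, and an unknown design density with no smoothness. Their tensor product model turns out to follow from bounded confounding, and implies it after a rescaling. For confounding bounded in any Rényi divergence of order above one, we determine up to constants the number of features required and the sample complexity of the outcome regression. We determine the sample complexity of average and counterfactual treatment effects up to a subpolynomial factor. Under a $\chi^2$ bound, the sum of the treatment and covariate dimensions is replaced by their maximum plus two. The causal estimator does not need to know the confounding strength.

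## 1 Introduction

An observational study of smoking and life expectancy must contend with traits, such as social background, that influence both and are never recorded. Sensitivity analysis assumes that such a *hidden confounder* is not too strong, and bounds the resulting bias. The adjustments of Pearl (1995) need no such assumption. If we observe a *back-door variable* through which the confounder reaches the treatment, or a *front-door variable* through which the treatment reaches the outcome, then the causal effect is identified exactly.

Both adjustments average the regression $g$ of the outcome on the treatment and the adjustment variable. Xu and Gretton (2022) model $g$ as a linear function of a tensor product of learned features, so that the average reduces to a mean embedding. Their analysis assumes that the true $g$ has this form, with bounded features and an $\ell_1$-bounded last layer. This looks like a computational convenience. *Does it say anything about the hidden confounder? And does a weak confounder make an already identified effect easier to estimate?*

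The answer to both questions is yes. In both graphs the confounder acts directly on one of the two regressors, which we call $S$; we call the other $T$. Then $g$ depends on $S$ only through what $S$ reveals about the confounder. Suppose that this is at most $I$ nats in Rényi divergence of order $\alpha$. We show that accuracy $\epsilon$ for the causal effects costs, up to a subpolynomial factor,

$$
N(\epsilon)=\min\Big\{\epsilon^{-d_S-d_T},\ \ I\,\epsilon^{-d_S-2}+e^{I}\epsilon^{-d_T-q}\Big\},\qquad q=\max\Big\{2,\frac{\alpha}{\alpha-1}\Big\},\tag{1}
$$

observations, where $d_S$ and $d_T$ are the dimensions of $S$ and $T$.

The first branch is the usual curse of dimensionality. In the second, the two dimensions no longer add. The information enters linearly on one side and exponentially on the other. The treatment is $S$ in the front-door graph and $T$ in the back-door graph, so the same amount of confounding can be almost free for one adjustment and expensive for the other.

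Section 2 defines the model, Section 3 the estimators, and Section 4 states the results. Section 5 compares them with earlier work and Section 6 gives examples. All proofs are in Appendix A.

## 2 Problem Setting

We observe i.i.d. copies of $S\in[0,1]^{d_S}$, $T\in[0,1]^{d_T}$ and $Y\in[-1,1]$, with $d_S,d_T\ge2$. The confounder $U$ takes values in an arbitrary standard Borel space. Function norms refer to Lebesgue measure unless stated otherwise, and Lipschitz constants refer to the maximum norm.

**Causal graphs.** Figures 1(b) and 1(c) of Xu and Gretton (2022) are two labelings of the graph

$$U\to S\to T\to Y,\qquad U\to Y .$$

With treatment $A$, back-door adjustment has $(S,T)=(X,A)$ and front-door adjustment has $(S,T)=(A,M)$. The graph says that $T\perp U\mid S$ and $Y\perp S\mid(U,T)$. With $f(u,t)=\mathbb E[Y\mid U=u,T=t]\in[-1,1]$, we therefore have

$$g(s,t)=\mathbb E[Y\mid S=s,T=t]=\int f(u,t)\,P(du\mid s).\tag{2}$$

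We use the version of $g$ given by (2) at every point. The graph alone does not restrict the observed law, since we may take $U=S$.

**Causal parameters.** Let $Z$ stand for $X$ or $M$, and write $g(a,z)$ when the treatment is listed first. Put $\Theta(a,a')=\mathbb E[g(a,Z)\mid A=a']$. The targets are $\theta_{\rm ATT}(a;a')=\mathbb E[Y^{(a)}\mid A=a']$ and $\theta_{\rm ATE}(a)=\mathbb E[Y^{(a)}]$.

**Proposition 1** (Pearl, 1995; Xu and Gretton, 2022). *In the back-door graph, $\theta_{\rm ATT}(a;a')=\Theta(a,a')$. In the front-door graph, $\theta_{\rm ATT}(a;a')=\Theta(a',a)$. In both, $\theta_{\rm ATE}(a)=\mathbb E[\theta_{\rm ATT}(a;A)]$.*

This gives four causal parameters. We impose the following regularity.

**Assumption 1.** The density $p$ of $(S,T)$ takes values in $[1/\Lambda,\Lambda]$ for a given $\Lambda\ge2$. The function $g$ and the functions $\Theta(a,\cdot)$ are 1-Lipschitz.

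No smoothness is required of $p$, $f$ or $P(du\mid s)$.

**Confounding strength.** Let $\rho(\cdot,s)$ be the density of $P(du\mid s)$ with respect to the law $P_U$ of $U$. The Rényi divergence

$$D_\alpha(s)=\frac1{\alpha-1}\log\int\rho(u,s)^\alpha\,P_U(du)$$

is nondecreasing in $\alpha$, and $D_\infty(s)=\log\operatorname{ess\,sup}_u\rho(u,s)$.

**Assumption 2.** For some $\alpha\in(1,\infty]$ and $I\ge1$, we have $D_\alpha(s)\le I$ for all $s$.

Order $\infty$ bounds a likelihood ratio, as in the marginal sensitivity model (Tan, 2006). Order 2 bounds the $\chi^2$ divergence by $e^I-1$. We write $\mathcal P(\alpha,I)$ for the models that satisfy both assumptions. Constants $c,C,\epsilon_0$, and those implicit in $\asymp$, depend only on $(d_S,d_T,\alpha,\Lambda)$. In particular, they never depend on $I$.

## 3 Algorithms

**Hypothesis space.** When $1/\epsilon$ is an integer, the *$\epsilon$-grid* cuts the domain of $S$ into $k=\epsilon^{-d_S}$ cubes, called rows, and the domain of $T$ into $m=\epsilon^{-d_T}$ cubes, called columns. Let $\phi(s)$ and $\psi(t)$ range over step functions on this grid. For $\nu\ge2$ and $\nu'=\nu/(\nu-1)$, define

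$$\omega(\phi)=\sqrt m\,\|\phi\|_2+\sqrt{k\nu}\,\|\phi\|_{\nu'},$$

$$\mathcal F(\epsilon,\nu,B)=\{h:\|h\|_\infty\le1\}\cap\operatorname{conv}\{\phi\otimes\psi:\ \omega(\phi)\le B,\ \|\psi\|_\infty\le1\}.$$

This is a tensor product model with an $\ell_1$-bounded last layer. A feature of $S$ is charged $\omega(\phi)$ in place of its supremum, which makes features concentrated on a few rows cheap.

When the target is $g$ itself, we use least squares over this space. The causal parameters need $g$ only in the weaker *cut norm*

$$\|h\|_\square=\sup_{|\phi|,|\psi|\le1}\Big|\iint h(s,t)\phi(s)\psi(t)\,ds\,dt\Big|,$$

where the supremum is over all measurable $\phi,\psi$. For them we split the data into two halves of size $n$ and proceed as follows.

**First stage.** Let $d_*=\max(d_S,d_T)$ and $1/\delta=\lfloor n^{1/(d_*+2)}\rfloor$. Let $\mathcal B$ be the set of products $\phi\otimes\psi$ of $\pm1$-valued step functions on the $\delta$-grid. Form the following list of pairs $(\mathcal F,\tau)$, each consisting of a class and a tolerance:

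- $\mathcal F(\tau,\nu,\tau\sqrt n)$ with tolerance $\tau$, for all integers $1\le1/\tau\le1/\delta$ and $2\le\nu\le n$;
- the class $\mathrm{Lip}$ of 1-Lipschitz functions bounded by 1, with tolerance $\tau=n^{-1/(d_S+d_T)}$.

Write $V_l=(S_l,T_l)$. On the first half, choose weights $\hat\lambda\in[0,\Lambda]^n$ that minimize

$$\Delta(\lambda)=\max_{(\mathcal F,\tau)}\ \frac1\tau\ \sup_{h\in\mathcal F,\,\chi\in\mathcal B}\Big|\frac1n\sum_l\lambda_l\,h(V_l)\chi(V_l)-\int h\chi\Big| .$$

These weights do not use the outcomes. Then let $\hat g$ minimize

$$\hat{\mathcal L}(h)=\max_{\chi\in\mathcal B}\Big|\frac1n\sum_l\hat\lambda_lY_l\,\chi(V_l)-\int h\chi\Big|$$

over step functions on the $\delta$-grid with values in $[-1,1]$. Both are convex problems on compact sets, and we choose the minimizers measurably.

**Second stage.** Let $\hat\Theta(a,a')$ be the average of $\hat g(a,Z_l)$ over the observations in the second half whose treatment lies in the same $\delta$-cube as $a'$. Set it to zero if there are none. This is a conditional mean embedding of indicator features. Obtain $\hat\theta_{\rm ATT}$ from $\hat\Theta$ by Proposition 1, and put $\hat\theta_{\rm ATE}(a)=n^{-1}\sum_l\hat\theta_{\rm ATT}(a;A_l)$.

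Neither stage uses $\alpha$ or $I$.

## 4 Theoretical Analysis

We first describe the regressions that bounded confounding can produce, then treat the two stages, and finally the causal parameters. The theorems and Proposition 2 hold for all $\epsilon\le\epsilon_0$ and $I\ge1$. In Lemmas 1–3, $1/\epsilon$ is an integer.

**Origin of the tensor product.** Equation (2) writes $g$ as a mixture of the products $\rho(u,s)f(u,t)$. Assumption 2 controls the size of this mixture.

**Lemma 1.** *Let $\nu=\lceil q+I\rceil$ and $B^2=C(kI+me^I\epsilon^{2-q})$, with $C$ large enough. For every model in $\mathcal P(\alpha,I)$, some $h\in\mathcal F(\epsilon,\nu,B)$ satisfies $\|g-h\|_\infty\le2\epsilon$.*

Let $\mathcal H(R)$ consist of the finite sums $\sum_lw_l\phi_l(s)\psi_l(t)$ with $\sum_l|w_l|\le R$ and measurable features bounded by 1. This is the space $\mathcal H_g$ of Xu and Gretton (2022), with arbitrary features and widths. Let $r(\epsilon)$ be the least $r$ such that every regression in $\mathcal P(\alpha,I)$ is within $\epsilon$ in $L^2$ of a sum of $r$ products.

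**Theorem 1.**

1. *If $\alpha\ge2$, every regression in $\mathcal P(\alpha,I)$ is a uniform limit of members of $\mathcal H(K_Ge^{I/2})$, where $K_G$ is Grothendieck's constant. Conversely, for any law of $(S,T)$, every member of $\mathcal H(1/3)$ is the regression of a model with $\sup_sD_\infty(s)\le1$.*
2. *For every $\alpha>1$, we have $r(\epsilon)\asymp\min\{e^I\epsilon^{-q},\ \epsilon^{-d_S},\ \epsilon^{-d_T}\}$.*

Up to closure and a rescaling, the tensor product assumption thus describes exactly the regressions compatible with bounded confounding.

**Sample complexity of the first stage.** Let $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}|n^{-1}\sum_l\sigma_lh(V_l)|$, where the $\sigma_l$ are independent random signs.

**Lemma 2.** *If $p\le\Lambda$ and $n\ge k/\epsilon$, then $\mathfrak R_n(\mathcal F(\epsilon,\nu,B))\le CB/\sqrt n$ for all $\nu\ge2$ and $B>0$.*

For $\alpha\ge2$, Lemmas 1 and 2 give complexity of order $\sqrt{(kI+me^I)/n}$. Using the unweighted $\ell_1$ ball of Theorem 1 on the same grid gives only $\sqrt{e^I(k+m)/n}$.

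Let $n_g(\epsilon)$ be the least sample size at which some estimator has $\mathbb E\|\hat g-g\|_2\le\epsilon$ throughout $\mathcal P(\alpha,I)$.

**Theorem 2.** *With $N$ as in (1), we have $n_g(\epsilon)\asymp N(\epsilon)/\epsilon^2$. The lower bound holds even if $p$ is known to be uniform.*

The cut norm is cheaper by a factor $\epsilon^2$.

**Lemma 3.** *If $n\ge C_1N(\epsilon)$ for a large enough constant $C_1$, then $\delta\le\epsilon$, and the weighted estimator of Section 3 satisfies $\mathbb E\|\hat g-g\|_\square\le C\epsilon$ throughout $\mathcal P(\alpha,I)$.*

**Error of the second stage.** Cut-norm accuracy is all that the second stage requires.

**Lemma 4.** *Under Assumption 1, each of the four causal estimators satisfies $\mathbb E\|\hat\theta-\theta\|_1\le C(\delta+\mathbb E\|\hat g-g\|_\square)$.*

**Sample complexity of the causal parameters.** Let $n_\theta(\epsilon)$ be the least sample size at which some estimator has $\mathbb E\|\hat\theta-\theta\|_1\le\epsilon$ throughout $\mathcal P(\alpha,I)$.

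**Theorem 3.** *For the ATE and the ATT, under either adjustment,*

$$N(\epsilon)\,e^{-C\sqrt{\log(1/\epsilon)}}\ \le\ n_\theta(\epsilon)\ \le\ C\,N(\epsilon).$$

*The estimator of Section 3 attains the upper bound for all $(\alpha,I)$ simultaneously. The lower bound holds even if both marginals of $p$ are known to be uniform.*

For fixed $I$, the minimax rate is therefore $n^{-1/(d_{\rm eff}+2)}$ for $g$ and $n^{-1/d_{\rm eff}+o(1)}$ for the causal parameters, where

$$d_{\rm eff}=\max\{d_S+2,\ d_T+\min(q,d_S)\}.$$

There are two thresholds in $\alpha$.

- For $\alpha\ge2$ we get $d_{\rm eff}=\max(d_S,d_T)+2$. A bounded likelihood ratio is worth no more than a bounded $\chi^2$ divergence. If the treatment has the larger dimension, the exponent is that of a randomized experiment.
- For $\alpha\le d_S/(d_S-1)$ we get $d_{\rm eff}=d_S+d_T$. Since $D_\alpha$ dominates the Kullback–Leibler divergence, a bound on the latter does not improve the exponent at all.

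Xu and Gretton (2022) measure error in the supremum norm. For the back-door ATE, the gain disappears in that norm.

**Proposition 2.** *For every $(\alpha,I)$, estimating the back-door ATE with $\mathbb E\|\hat\theta-\theta\|_\infty\le\epsilon$ throughout $\mathcal P(\alpha,I)$ requires at least $\epsilon^{-d_S-d_T}e^{-C\sqrt{\log(1/\epsilon)}}$ observations.*

## 5 Related Work

Existing fast rates for continuous treatments rest on structure among the observed variables. Kennedy et al. (2017) and Bonvini and Kennedy (2022) use an estimable treatment density. Singh et al. (2024) and Kim and Wang (2026) avoid density estimation, and the latter obtain minimax rates. Both place $g$ in a reproducing kernel Hilbert space with a bounded kernel, which Lipschitz continuity does not ensure. For unstructured discrete covariates, Zeng et al. (2024) show that the sample size must be nearly proportional to the number of categories. The first branch of (1) is the analogue of that barrier, and the second shows that bounded hidden confounding breaks it.

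Measures of confounding strength are standard in partial identification (Tan, 2006; Assaad et al., 2021; Jiang et al., 2023). Assaad et al. bound the confounding bias by applying Hölder's inequality to an integral like (2). We know of no earlier result in which such a measure determines the minimax rate for an effect identified by either adjustment.

The closest mathematics concerns factorization norms. Assumption 2 with $\alpha=\infty$ resembles local privacy of the channel from $S$ to $U$. Edmonds et al. (2020) connect local privacy with the max norm, and our bounded-ratio channels are related to those of Duchi et al. (2018). The bound $\sqrt{e^I(k+m)/n}$ above is the max-norm bound of Srebro and Shraibman (2005). Cai and Zhou (2016) give minimax rates over max-norm balls, and Koltchinskii and Rangel (2013) combine low rank with smoothness. Max-norm bounds treat rows and columns symmetrically. Our linear dependence on $I$ uses the further fact that $\rho(\cdot,s)$ is a probability density, and our results also cover $\alpha<2$.

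Balancing over a function class follows Kallus (2020) and Hirshberg and Wager (2021). Klopp and Verzelen (2019) study estimation in the cut norm for graphons. Our causal lower bound adapts the moment matching used by Zeng et al. (2024). A stretched-exponential gap of the same form appears in the bounds of Aronow and Lopatto (2026) for variance estimation under rough design.

## 6 Examples

The table evaluates Theorem 3 for a 20-dimensional treatment and a 10-dimensional adjustment variable. An entry $d$ means that $n_\theta(\epsilon)=\epsilon^{-d+o(1)}$.

| Bound on confounding | Back-door | Front-door |
|---|---|---|
| None, or Kullback–Leibler divergence at most 1 | 30 | 30 |
| $\alpha=2$, $I=5\log(1/\epsilon)$ | 27 | 22 |
| $\alpha=5/4$, $I$ fixed | 25 | 22 |
| $\alpha\ge2$, $I$ fixed | 22 | 22 |

A randomized experiment has exponent 22. Front-door adjustment keeps this exponent in the second row, where the $\chi^2$ divergence grows polynomially in $1/\epsilon$.

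## 7 Conclusion

The strength of the hidden confounder plays no part in identification by either adjustment. Yet it controls both the width of the tensor product model and the sample complexity.

The back-door result relies on the absence of a direct arrow from $X$ to $Y$, and the causal lower bounds rely on the joint density being unknown. We have not closed the subpolynomial gap in Theorem 3. Our estimators use step features rather than trained networks, and we do not claim that they run in polynomial time. It is open whether an efficient algorithm can achieve the linear dependence on $I$.

## A Technical Details

We use symmetrization and contraction (Ledoux and Talagrand, 1991), the bounded differences inequality, and Assouad's lemma (Tsybakov, 2009). We also use the following three facts.

- **Khintchine's inequalities.** For a vector $\sigma$ of independent signs and $\nu\ge2$, we have $\mathbb E|\langle x,\sigma\rangle|\ge|x|_2/2$ and $(\mathbb E|\langle x,\sigma\rangle|^\nu)^{1/\nu}\le\sqrt\nu\,|x|_2$.
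- **Grothendieck's theorem** (Pisier, 2012). A matrix $(\langle x_i,y_j\rangle)$ formed from vectors in the unit ball of a Hilbert space lies in $K_G$ times the convex hull of the rank-one sign matrices.
- **The Lipschitz class.** In dimension $d\ge3$, its metric entropy at scale $\eta$ is $O(\eta^{-d})$, so Dudley's bound gives $\mathfrak R_n(\mathrm{Lip})\le Cn^{-1/d}$.

For $x\ge1$ we have

$$x^{-(d_S+d_T+q)}N(\epsilon)\le N(x\epsilon)\le N(\epsilon),\tag{3}$$

and the same holds for the expression in Theorem 1(2). It therefore suffices to prove upper bounds with error $C\epsilon$ for integer $1/\epsilon$, and lower bounds with error $c\epsilon$.

### A.1 Approximation and Rademacher Complexity

**Proof of Lemma 1.** Let $\Gamma=\infty$ if $\alpha\ge2$, and $\Gamma=e^I\epsilon^{-1/(\alpha-1)}$ otherwise. For every $s$,

$$\int(\rho-\Gamma)_+\,dP_U\le\epsilon,\qquad\int\min(\rho,\Gamma)^2\,dP_U\le v:=e^I\epsilon^{2-q}.\tag{4}$$

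For $\alpha\ge2$ this follows from $D_2(s)\le I$. For $\alpha<2$, bound the integrands by $\Gamma^{1-\alpha}\rho^\alpha$ and $\Gamma^{2-\alpha}\rho^\alpha$, and use $\int\rho^\alpha dP_U\le e^{(\alpha-1)I}$.

Let $s_i$ and $t_j$ be the centers of the rows and columns. Set $\phi_u=\min(\rho(u,s_i),\Gamma)$ on row $i$ and $\psi_u=f(u,t_j)$ on column $j$. Define

$$h=\int\phi_u\otimes\psi_u\,P_U(du).\tag{5}$$

Then $|h|\le1$. By (2), (4) and Lipschitz continuity, $\|g-h\|_\infty\le2\epsilon$.

Since $\nu\ge q$, we have $\nu'\le\alpha$, and so $D_{\nu'}(s)\le I$. Jensen's inequality and Fubini's theorem give

$$\int\|\phi_u\|_2\,dP_U\le\sqrt v,\qquad\int\|\phi_u\|_{\nu'}\,dP_U\le e^{I(\nu'-1)/\nu'}=e^{I/\nu}\le e.$$

Hence $\int\omega(\phi_u)\,dP_U\le\sqrt{mv}+e\sqrt{k\nu}\le B$. The convex hull in the definition of $\mathcal F$ is the unit ball of a norm on step functions, and $\phi_u\otimes\psi_u$ has norm at most $\omega(\phi_u)/B$. The triangle inequality puts $h$ in this hull. ∎

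**Proof of Lemma 2.** Condition on the design, and let $\bar n$ be the largest number of observations in a row. Define

$$F_j(\phi)=\sum_{l:\,T_l\in\text{column }j}\sigma_l\phi(S_l),\qquad F(\phi)=\sum_j|F_j(\phi)|.$$

Maximizing over $\psi$ shows that $n\mathfrak R_n\le\mathbb E\sup_{\omega(\phi)\le B}F(\phi)$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\sigma F(\phi)\le\Big(m\sum_l\phi(S_l)^2\Big)^{1/2}\le\sqrt{k\bar n}\,\sqrt m\,\|\phi\|_2 .$$

Let $W$ be the supremum of $F(\phi)-\mathbb E_\sigma F(\phi)$ over $\|\phi\|_{\nu'}\le1$. The processes $F_j$ are independent. Symmetrize over columns with new signs $\sigma_j'$, and remove the absolute values by contraction:

$$\mathbb E_\sigma W\le2\,\mathbb E\sup_\phi\sum_j\sigma_j'|F_j(\phi)|\le2\,\mathbb E\sup_\phi\sum_j\sigma_j'F_j(\phi)=2\,\mathbb E_\sigma\sup_\phi\sum_l\sigma_l\phi(S_l).$$

Let $\Sigma_i$ be the sum of the signs in row $i$. Hölder's and Khintchine's inequalities give

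$$\mathbb E_\sigma W\le2k\,\mathbb E_\sigma\Big(\frac1k\sum_i|\Sigma_i|^\nu\Big)^{1/\nu}\le2k\sqrt{\nu\bar n}=2\sqrt{k\bar n}\,\sqrt{k\nu}.$$

By homogeneity, $F(\phi)\le\mathbb E_\sigma F(\phi)+W\|\phi\|_{\nu'}$. Therefore $\mathbb E_\sigma\sup_{\omega(\phi)\le B}F(\phi)\le3B\sqrt{k\bar n}$.

Finally, the binomial moment generating function gives $\mathbb E\bar n\le\log k+(e-1)\Lambda n/k$. Since $\log k\le d_S/\epsilon\le d_Sn/k$, we get $\mathbb E\sqrt{k\bar n}\le C\sqrt n$. ∎

### A.2 Upper Bounds

**Proof of Theorem 1(1).** The value $g(s_i,t_j)$ is the inner product in $L^2(P_U)$ of $\rho(\cdot,s_i)$ and $f(\cdot,t_j)$. Their norms are at most $e^{I/2}$ and 1. By Grothendieck's theorem, the step function with these values lies in $\mathcal H(K_Ge^{I/2})$. It converges uniformly to $g$ as the grid is refined.

For the converse, absorb signs into the features and add a zero feature if needed, so that $w_l\ge0$ and $\sum_lw_l=1/3$. Let $U=(l,\sigma)$ with $\sigma=\pm1$, and set

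$$P(l,\sigma\mid s)=\tfrac32w_l\big(1+\sigma\phi_l(s)/3\big),\qquad f((l,\sigma),t)=\sigma\psi_l(t).$$

Then (2) equals $\sum_lw_l\phi_l(s)\psi_l(t)$. Any two conditional laws of $U$ have likelihood ratio at most 2. Since $P_U$ is a mixture of them, $\rho\le2$. ∎

**Upper bound in Theorem 1(2).** The step function (5) is a sum of $\min(k,m)$ products. Alternatively, use Maurey's sampling argument. For independent $u_1,\dots,u_r\sim P_U$, (4) gives

$$\mathbb E\Big\|h-\frac1r\sum_l\phi_{u_l}\otimes\psi_{u_l}\Big\|_2^2\le\frac vr.$$

This is at most $\epsilon^2$ for $r=\lceil e^I\epsilon^{-q}\rceil$. ∎

**Upper bound in Theorem 2.** Let $n\ge N(\epsilon)/\epsilon^2$. If the first branch of (1) is the smaller, use the histogram regression on the $\epsilon$-grid. Its squared risk is at most $C(\epsilon^2+km/n)\le C\epsilon^2$.

Otherwise, the class $\mathcal F$ of Lemma 1 has $B^2=C\epsilon^2N(\epsilon)$. For least squares over $\mathcal F$, symmetrization and contraction give

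$$\mathbb E\|\hat g-g\|_{L^2(p)}^2\le\inf_{h\in\mathcal F}\|h-g\|_{L^2(p)}^2+C\mathfrak R_n(\mathcal F)\le4\epsilon^2+CB/\sqrt n\le C\epsilon^2.$$

The bound $p\ge1/\Lambda$ converts this to Lebesgue measure. ∎

**Proof of Lemma 3.** We first show that $\mathbb E\Delta(\hat\lambda)\le C$. Since $\log|\mathcal B|\le2\delta^{-d_*}\le2n\delta^2$, we have $\mathfrak R_n(\mathcal B)\le C\delta$. Every listed pair has $\tau\ge\delta/2$, because $d_S+d_T\ge d_*+2$. Every listed pair also has $\mathfrak R_n(\mathcal F)\le C\tau$, by Lemma 2 or Dudley's bound.

As in Xu and Gretton (2022), we handle products by polarization: $4h\chi=(h+\chi)^2-(h-\chi)^2$. Contraction then shows that the class of products $h\chi$ has Rademacher complexity at most $C\tau$.

The weights $\lambda_l^*=1/p(V_l)$ are feasible, and $\mathbb E[\lambda_l^*h(V_l)\chi(V_l)]=\int h\chi$. By symmetrization and contraction, the supremum in $\Delta(\lambda^*)$ belonging to $(\mathcal F,\tau)$ has mean at most $C\tau$. One observation changes it by at most $2\Lambda/n$, and there are at most $n^2$ pairs. Bounded differences and $\delta\ge n^{-1/4}$ give

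$$\mathbb E\Delta(\hat\lambda)\le\mathbb E\Delta(\lambda^*)\le C+C\delta^{-1}\sqrt{\log n/n}\le C.$$

Next, $N(\epsilon)\ge\epsilon^{-d_*-2}$, so $\delta\le\epsilon$. We claim that some listed class with tolerance $\tau\le\epsilon$ contains a function $h$ with $\|g-h\|_\infty\le2\epsilon$. If the first branch of (1) is the smaller, take $\mathrm{Lip}$ and $h=g$. Otherwise use Lemma 1, whose parameters satisfy $\nu\le n$ and $B\le\epsilon\sqrt n$ when $C_1$ is large.

It follows that

$$\hat{\mathcal L}(g)\le\max_{\chi\in\mathcal B}\Big|\frac1n\sum_l\hat\lambda_l\big(Y_l-g(V_l)\big)\chi(V_l)\Big|+2(\Lambda+1)\epsilon+\epsilon\,\Delta(\hat\lambda).$$

Given the design, the summands are independent, centered and bounded by $2\Lambda$. The maximum therefore has mean at most $C\delta$, and $\mathbb E\hat{\mathcal L}(g)\le C\epsilon$.

Let $\bar g$ be the cellwise average of $g$ on the $\delta$-grid. Then $\hat{\mathcal L}(\hat g)\le\hat{\mathcal L}(\bar g)=\hat{\mathcal L}(g)$. The cut norm of a step function on this grid is attained in $\mathcal B$, so $\|\hat g-\bar g\|_\square\le2\hat{\mathcal L}(g)$. Together with $\|\bar g-g\|_\infty\le\delta$, this proves the lemma. ∎

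**Proof of Lemma 4.** Condition on $\hat g$. Let $Q$ be the treatment cube containing $a'$, and write $\mathbb E_Q$ for expectation given $A\in Q$. Then

$$\hat\Theta-\Theta=\big\{\hat\Theta(a,a')-\mathbb E_Q\hat g(a,Z)\big\}+\mathbb E_Q(\hat g-g)(a,Z)+\big\{\mathbb E_Q\Theta(a,A)-\Theta(a,a')\big\}.$$

The number $n_Q$ of second-half observations in $Q$ is binomial with mean at least $\delta^{-2}/\Lambda$. So the first term has mean absolute value at most $\mathbb E\sqrt{2/(1+n_Q)}\le C\delta$. The density of $Z$ given $A\in Q$ is at most $\Lambda^2$, so the second term has $L^1(da)$ norm at most $\Lambda^2\|\hat g-g\|_\square$. The third term is at most $\delta$ in absolute value. Integrating over $a'$ proves both ATT bounds.

The function $\hat\theta_{\rm ATT}$ is bounded by 1 and is constant on cubes in each argument. Hence

$$\|\hat\theta_{\rm ATE}-\theta_{\rm ATE}\|_1\le\Lambda\|\hat\theta_{\rm ATT}-\theta_{\rm ATT}\|_1+\sum_Q|n_Q/n-P(A\in Q)|.$$

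The last sum has mean at most $\sqrt{\delta^{-d_*}/n}\le\delta$. ∎

Lemmas 3 and 4 prove the upper bound in Theorem 3.

### A.3 Regressions That a Weak Confounder Can Produce

From here on, the rows and the columns may have different side lengths. Both side lengths are dyadic and at least $\epsilon$. We still write $k$ and $m$ for the numbers of rows and columns, which are now powers of two.

On the unit cube of $S$, fix Lipschitz functions $b\not\equiv0$ and $\tilde b$ that vanish on the boundary and satisfy

$$0\le b\le1,\qquad|\tilde b|\le1,\qquad\int\tilde b=0,\qquad\tilde b=1\text{ on the support of }b.$$

Let $b_i,\tilde b_i$ be their copies on row $i$, obtained by translating and dilating the argument. Define $c_j,\tilde c_j$ on column $j$ in the same way. For a small constant $\kappa>0$, put

$$g_\xi(s,t)=\kappa\epsilon\sum_{i,j}\xi_{ij}\,b_i(s)c_j(t),\qquad\xi\in[-1,1]^{k\times m}.$$

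Each $g_\xi$ has Lipschitz constant at most $C\kappa\le1$.

**Lemma 5.** *Let $(S,T)$ have any law with $S$ uniform. Suppose that (a) $\xi$ has at most $I\epsilon^{-2}$ nonzero columns, or (b) $k\le e^I\epsilon^{-q}$. Then $g_\xi$ is the regression of a model with $Y\in\{\pm1\}$ that satisfies Assumption 2.*

**Proof.** It suffices to construct $P(du\mid s)$ and $|f|\le1$ satisfying (2) and Assumption 2. We then draw $U$ given $S$, independently of $T$, and draw $Y$ with mean $f(U,T)$.

For each $x\in\mathbb R^d$ there is a function $H_x$ on $\{\pm1\}^d$ such that, for uniform $\sigma$,

$$\mathbb EH_x(\sigma)=0,\qquad\mathbb E[\sigma H_x(\sigma)]=x,\qquad|H_x|\le2|x|_2.\tag{6}$$

Indeed, by Khintchine's inequality, the functional $\langle y,\sigma\rangle\mapsto\langle y,x\rangle$ has norm at most $2|x|_2$ on the linear functions in $L^1$. Extend it by the Hahn–Banach theorem, and take the odd part of the function that represents the extension.

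*Case (a).* Discard the zero columns, and divide the others into at most $\lfloor I\rfloor$ blocks of size at most $3\epsilon^{-2}$. Let $U$ consist of one sign $U_j$ for each remaining column, and put $f(u,t)=\sum_ju_jc_j(t)$.

Given $s$ in row $i$, make the blocks independent. Give each block the density $1+b_i(s)H_x$ relative to uniform signs, where $x=\kappa\epsilon(\xi_{ij})_{j\in\text{block}}$. By (6), $|H_x|\le2\sqrt3\,\kappa\le1/3$ and $\mathbb E[U_j\mid s]=\kappa\epsilon\,\xi_{ij}b_i(s)$. So (2) equals $g_\xi$. Any two conditional laws of $U$ have likelihood ratio at most $2^{\lfloor I\rfloor}$, and hence $\rho\le e^I$.

*Case (b).* Let $G$ be the largest power of two not exceeding $\min(k,e^{I-1})$. Divide the rows into $G$ groups of $k_0=k/G\le6\epsilon^{-q}$ rows each. Let $U=(\gamma,U')$, where $\gamma$ is the group containing $S$. Given $s$ in row $i$, let $U'$ have density $1+b_i(s)\eta_i$ with respect to a probability measure $\pi$. We will arrange that

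$$\int\eta_i\,d\pi=0,\qquad\eta_i\ge-\tfrac18,\qquad\|\eta_i\|_{L^\alpha(\pi)}\le\tfrac1{4q}.\tag{7}$$

Then $P_U(\gamma,du')\ge\frac7{8G}\pi(du')$. Reading $\alpha/(\alpha-1)$ as 1 when $\alpha=\infty$, we get

$$D_\alpha(s)\le\log\frac{8G}7+\frac{\alpha}{\alpha-1}\log\Big(1+\frac1{4q}\Big)\le\log G+1\le I.$$

If $\alpha\ge2$, let $\pi$ be uniform on sign vectors indexed by the rows in $\gamma$. Set

$$\eta_i(u')=u_i'/8,\qquad f(u,t)=8\sum_jc_j(t)H_{x_j}(u'),\qquad x_j=\kappa\epsilon(\xi_{ij})_{i\in\gamma}.$$

Since $q=2$, (7) holds and $|f|\le16\sqrt6\,\kappa\le1$. By (6), (2) equals $g_\xi$.

If $\alpha<2$, let $\pi$ be uniform on the pairs $u'=(\iota,\sigma)\in\gamma\times\{\pm1\}$. Set

$$\eta_i(u')=\sqrt\kappa\,\epsilon\big(2k_0\mathbf 1\{u'=(i,+1)\}-1\big),\qquad f(u,t)=\sqrt\kappa\,\sigma\sum_j\xi_{\iota j}c_j(t).$$

Here $\|\eta_i\|_{L^\alpha(\pi)}\le\sqrt\kappa\,\epsilon\big((2k_0)^{1/q}+1\big)\le5\sqrt\kappa$, so (7) holds for small $\kappa$. Also $\int f\,d\pi=0$ and $\int\eta_if\,d\pi=\kappa\epsilon\sum_j\xi_{ij}c_j(t)$. So (2) again equals $g_\xi$. ∎

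The finest grids on which Lemma 5 applies to every $\xi$ have

$$\text{(a)}\ \ k\asymp\epsilon^{-d_S},\quad m\asymp\min(\epsilon^{-d_T},I\epsilon^{-2});\qquad\text{(b)}\ \ k\asymp\min(\epsilon^{-d_S},e^I\epsilon^{-q}),\quad m\asymp\epsilon^{-d_T}.$$

The one with more cells has $J:=km\asymp N(\epsilon)$ cells. We call it the *hard grid*.

### A.4 Lower Bounds

When $p$ is uniform, $\Theta(a,\cdot)$ is constant. So in the next two proofs, every $g_\xi$ arises from a model in $\mathcal P(\alpha,I)$.

**Lower bound in Theorem 1(2).** Use grid (b), and let $r_0=\min(k,m)$. Obtain $\xi$ from a Hadamard matrix of order $r_0$ by repeating its rows or columns equally often. The kernel $g_\xi$ has exactly $r_0$ nonzero singular values, all equal, and $\|g_\xi\|_2\asymp\epsilon$. Any sum of at most $r_0/2$ products is therefore at distance at least $c\epsilon$ from it. ∎

**Lower bound in Theorem 2.** Use the hard grid with $\xi\in\{\pm1\}^J$. Flipping one sign changes $g_\xi$ on one cell, by at least $c\epsilon/J$ in $L^1$. The two laws of the sample have Kullback–Leibler divergence at most $Cn\epsilon^2/J$. For $n\le cJ/\epsilon^2$, Assouad's lemma gives $L^1$ risk, and hence $L^2$ risk, at least $c\epsilon$. ∎

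**Lower bound in Theorem 3.** On the hard grid, we also perturb the design:

$$p_\zeta(s,t)=1+\sum_{i,j}\zeta_{ij}\,\tilde b_i(s)\tilde c_j(t),\qquad0\le\zeta_{ij}\le\tfrac18.$$

Both marginals are uniform, and every cell has probability $1/J$. The function $\Theta(a,a')=\int g_\xi(a,z)p_\zeta(a',z)\,dz$ has Lipschitz constant at most $\kappa\epsilon\cdot C/\epsilon\le1$ in $a'$. By Lemma 5, every pair $(p_\zeta,g_\xi)$ arises from a model in $\mathcal P(\alpha,I)$.

Because the marginals are uniform, all four parameters have the same integral,

$$\int\theta=\int g_\xi=c_0\,\epsilon\,\bar\xi,$$

where $\bar\xi$ is the average of the $\xi_{ij}$ and $c_0>0$ is a constant. It suffices to prove a lower bound for estimating this number.

*The priors.* Let $L=\lceil\sqrt{\log J}\,\rceil$, and draw independent $\beta_{ij}\sim\mathrm{Bin}(L,1/2)$. Define two priors, one for each sign, by

$$\zeta_{ij}=\frac{\beta_{ij}}{8L},\qquad\xi_{ij}=\pm\frac{(-1)^{\beta_{ij}}}{1+\zeta_{ij}}.$$

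An $L$-th finite difference annihilates polynomials of degree below $L$, so $\mathbb E[(-1)^\beta\beta^j]=0$ for $j<L$. Even powers of $(1+\zeta)\xi$ equal 1. Hence all joint moments of $(\zeta,(1+\zeta)\xi)$ of total degree at most $L$ agree under the two priors.

The means of $\xi$ are $\pm\mu$, where

$$\mu=2^{-L}\sum_{j=0}^L\binom Lj\frac{(-1)^j\,8L}{8L+j}=2^{-L}\binom{9L}{L}^{-1}\ge2^{-10L}.$$

*Indistinguishability.* On cell $(i,j)$, an observation has density

$$\tfrac12p_\zeta(1+yg_\xi)=\tfrac12\big\{1+\zeta_{ij}\tilde b_i\tilde c_j+y\,\kappa\epsilon\,(1+\zeta_{ij})\xi_{ij}\,b_ic_j\big\}.$$

This is affine in $(\zeta_{ij},(1+\zeta_{ij})\xi_{ij})$. The cell labels of the observations are uniform and independent of the parameters. Given the labels, different cells are independent under each mixture. A cell with at most $L$ observations has the same law under both mixtures, by the moment identities.

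The total variation distance between the mixtures is therefore at most the probability that some cell receives more than $L$ observations. For $n\le Je^{-2L}$, this is at most $J(n/J)^{L+1}\le1/J$.

*The risk.* Under one of the priors, any estimator of $\bar\xi$ fails to have that prior's sign with probability at least $(1-1/J)/2$. By Chebyshev's inequality, $\bar\xi$ is within $\mu/2$ of its mean, except with probability $4/(J\mu^2)$. This tends to zero uniformly in $I$, since $J\ge c\epsilon^{-4}$. So the minimax risk is at least $c\epsilon\mu$ whenever $n\le Je^{-2L}$.

Finally, $L\le C\sqrt{\log(1/\epsilon)}$. Given a target accuracy $\epsilon'$, take $\epsilon=\epsilon'\exp\big(C_2\sqrt{\log(1/\epsilon')}\big)$ with $C_2$ large. Then $c\epsilon\mu>\epsilon'$, and (3) gives

$$n_\theta(\epsilon')\ge Je^{-2L}\ge N(\epsilon')\,e^{-C\sqrt{\log(1/\epsilon')}}.\qquad∎$$

**Proof of Proposition 2.** Take $k\asymp\epsilon^{-d_S}$, $m\asymp\epsilon^{-d_T}$ and $J=km$. Use the preceding priors in the first column only, and set $\xi=\zeta=0$ elsewhere. Lemma 5(a) applies for every $(\alpha,I)$, and the total variation bound is unchanged.

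In the back-door graph, the columns index treatments. At a maximizer of $c_1$, the ATE is a positive constant times $\epsilon k^{-1}\sum_i\xi_{i1}$. Since $k\mu^2\to\infty$, the same argument gives risk at least $c\epsilon\mu$ for $n\le Je^{-2L}$. The same change of $\epsilon$ completes the proof. ∎
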